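# Exact distributed cooperative learning with constant gains in a linear number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the zero-gradient-sum iteration for training feedforward neural networks with random weights can terminate exactly in discrete time, without nonlinear couplings, a round counter or auxiliary variables. Consider any fixed, undirected and connected network of $N$ agents, any training data, and a ridge cost with $l\ge2$ hidden neurons. We prove that there are constant real matrix gains on the edges with which every agent holds the centralized solution after at most $5(N-1)$ rounds, and after at most $3(N-1)$ rounds when 3 divides $l$. These bounds do not grow with the number of neurons or the condition number, and their order is optimal on paths. On a non-complete graph, termination is impossible with symmetric gains, and hence for $l=1$. The proof rests on a new theorem that bounds the Jordan chains attainable by real block-diagonal feedback. The result is an existence theorem in exact arithmetic: the gains depend on the Hessians of all agents, though not on the labels, and their size is not bounded here.

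**Keywords:** Finite-time convergence; Distributed cooperative learning (DCL); Zero-gradient-sum; Random weights; Inverse eigenvalue problem

## 1. Introduction

In distributed cooperative learning (DCL), agents holding different parts of a data set train one model by communicating with their neighbors. For a feedforward neural network with random weights (FNNRW), this is a ridge regression problem. It has been treated by average consensus and the alternating direction method of multipliers [2], and by the zero-gradient-sum (ZGS) strategy [3,4]. A ZGS agent stores only its current weights, sends them to its neighbors, and applies the same update in every round. Its usual guarantee is asymptotic convergence.

Song, Chen and Dai [1] sought convergence in finite time. They obtained it for a continuous-time algorithm, which they then discretized by a Runge–Kutta method. A settling time for a differential equation, however, does not bound a number of communication rounds.

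Exact termination in discrete time is usually obtained by giving the agents additional resources. In [5–7], agents store successive iterates and extrapolate their limit. The number of iterates is governed by a minimal polynomial, whose degree can be of order $Nl$ for least squares with $l$ unknowns. In [8,9], agents follow a time-varying schedule of weights. Without such resources there is a known obstruction. For scalar states and differentiable, memoryless, time-invariant updates, averaging on a path with $N\ge3$ nodes takes $\Omega(N^2\log(1/\varepsilon))$ rounds and cannot finish in a fixed number of rounds [10].

We ask whether the ZGS iteration itself, with constant gains, can reach the exact solution, and how many rounds it then needs. First, we prove that it can, for every connected graph and every data set, as soon as $l\ge2$. The gains are nonsymmetric matrices that mix the weights of different neurons. Second, we prove that $5(N-1)$ rounds suffice, although the error dynamics has order $(N-1)l$. Third, we show that the condition $l\ge2$, the lack of symmetry and the linear dependence on $N$ are all necessary in general.

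The closest earlier result is Friedland's theorem [11]: if all principal minors of $M$ are nonzero, a complex diagonal $K$ gives $KM$ any prescribed spectrum. See also [12,13]. Applied to our problem, it gives complex gains and the bound $(N-1)l$. Decentralized pole placement for generic plants [14] also concerns only the spectrum. A bound independent of $l$ requires control of the Jordan form, and we need it over the reals and for all data.

Our proof uses several known ideas. Perturbing a degenerate gain and then rescaling underlies global linearization [15] and the nilpotent-Jacobian and nilpotent-centralizer methods [16,17]. We also use versal families [18], widely separated diagonal gains [19], and the relation between the products $PQ$ and $QP$ [20]. The new step is the construction, one edge at a time, of a versal nilpotent matrix whose Jordan chains have length $O(N)$.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 contains the main results, their proofs and a comparative analysis. Section 5 gives an example, and Section 6 concludes.

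**Notations.** All matrices are real. The transpose of $A$ is $A^\top$, and $A[a:b]$ consists of columns $a,\dots,b$ of $A$. The nullity of a square matrix is the dimension of its kernel. *Kernel bases* of $A$ are matrices $L,R$ whose columns are bases of $\ker A^\top$ and $\ker A$, respectively. For a smooth family $A(\theta)$, $\dot A$ is its derivative in a tangent direction $\dot\theta$.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be an undirected connected graph on $N\ge2$ agents, with neighbor sets $\mathcal N_i$, and put $m=N-1$. Fix a spanning tree. Number the agents so that each $i\ge2$ has a parent $p(i)<i$. Tree edge $j$ joins $j+1$ to $p(j+1)$. The block incidence matrix $B\in\mathbb R^{ml\times Nl}$ is defined by
$$(BW)_j=W_{j+1}-W_{p(j+1)},\qquad j=1,\dots,m.$$
It has full row rank, and $BW=0$ exactly when $W_1=\dots=W_N$.

### 2.2. FNNRWs

The agents share $l$ fixed random hidden neurons and learn output weights $W\in\mathbb R^{l\times n}$. Agent $i$ has a hidden-layer output matrix $S_i$, labels $Y_i$, and the cost
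$$E_i(W)=\tfrac12\|Y_i-S_iW\|_F^2+\tfrac{\sigma_i}{2}\|W\|_F^2,\qquad \sigma_i>0.$$
Put $H_i=S_i^\top S_i+\sigma_iI$ and $b_i=S_i^\top Y_i$. The minimizer of $\sum_iE_i$ is
$$W^*=\Big(\sum_iH_i\Big)^{-1}\sum_ib_i.\tag{1}$$
We use only that the Hessians $H_i$ are symmetric positive definite.

### 2.3. Versal families

**Definition 1** ([18]). A smooth family of square matrices $A(\theta)$, parametrized by a manifold, is *versal* at $\theta_0$ if every matrix of the same order has the form $\dot A+AX-XA$ at $\theta_0$.

By duality under the trace pairing, this is equivalent to
$$XA=AX\ \text{ and }\ \operatorname{tr}(X\dot A)=0\text{ for all }\dot\theta\quad\Longrightarrow\quad X=0.\tag{2}$$

**Lemma 1.** *Let $A(\theta,\eta)$ and $A_*(\eta)$ be smooth, with $A_*(0)=A(\theta_0,0)$. Suppose that $A(\cdot,0)$ is versal at $\theta_0$. For every sufficiently small $\eta$, there is a point $\theta$ near $\theta_0$ at which $A(\cdot,\eta)$ is versal and $A(\theta,\eta)$ is similar to $A_*(\eta)$.*

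**Proof.** The map $(\theta,Z)\mapsto Z^{-1}A(\theta,0)Z$ has surjective differential at $(\theta_0,I)$. By the implicit function theorem, $Z^{-1}A(\theta,\eta)Z=A_*(\eta)$ has a solution tending to $(\theta_0,I)$ as $\eta\to0$. Versality is an open condition. ∎

**Lemma 2.** *Let $A(\theta)$ be a smooth family, let $L,R$ be kernel bases of $A(\theta_0)$, and let $\Sigma$ be a submanifold through $\theta_0$. Suppose that*

1. *the linear map $\dot\theta\mapsto L^\top\dot AR$ is onto;*
2. *on $\Sigma$ we have $A=PQ$, where $P$ is smooth of full column rank and $Q$ is smooth of full row rank;*
3. *the family $QP$ on $\Sigma$ is versal at $\theta_0$.*

*Then $A$ is versal at $\theta_0$.*

**Proof.** Let $X$ satisfy the hypotheses of (2). Put $X'=QXQ^+$, where $Q^+$ is a right inverse of $Q$. From $XPQ=PQX$ we obtain $XP=PX'$, and then $QX=X'Q$. Hence $X'$ commutes with $QP$. For directions tangent to $\Sigma$,
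$$0=\operatorname{tr}\big(X(\dot PQ+P\dot Q)\big)=\operatorname{tr}\big(X'(Q\dot P+\dot QP)\big).$$
Assumption 3 gives $X'=0$. Thus $AX=XA=0$, so $X=RZL^\top$ for some $Z$. Now $\operatorname{tr}(ZL^\top\dot AR)=0$ in all directions, and assumption 1 gives $Z=0$. ∎

## 3. Problem formulation

Give each edge a constant gain $K_{ij}=K_{ji}\in\mathbb R^{l\times l}$. Both endpoints use the same matrix, which need not be symmetric. The discrete-time ZGS algorithm is
$$\begin{cases}W_i(t+1)=W_i(t)+H_i^{-1}\displaystyle\sum_{j\in\mathcal N_i}K_{ij}\big(W_j(t)-W_i(t)\big),\\[2mm] W_i(0)=H_i^{-1}b_i.\end{cases}\tag{3}$$
The two contributions of each edge to $\sum_iH_iW_i$ cancel, so
$$\sum_i\nabla E_i(W_i(t))=\sum_i\big(H_iW_i(t)-b_i\big)=0\quad\text{for all }t.\tag{4}$$
Consequently, whenever the agents agree, their common value is $W^*$.

**Definition 2.** Algorithm (3) *settles in $T$ rounds* if, for all $b_1,\dots,b_N$, it satisfies $W_i(t)=W^*$ for every $i$ and every $t\ge T$.

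Fix the gains on the edges outside the tree, and collect the tree gains in $K=\operatorname{diag}(K_1,\dots,K_m)$. Every difference $W_j-W_i$ is a linear function of $x=BW$. Therefore
$$x(t+1)=(F-MK)x(t),\qquad M=B\operatorname{diag}(H_1^{-1},\dots,H_N^{-1})B^\top.\tag{5}$$
Here $M$ is positive definite, $F$ does not depend on $K$, and $F=I$ if the gains outside the tree vanish. The algorithm settles in $T$ rounds exactly when the $T$th power of $F-MK$ is zero.

For any symmetric positive definite $M$ with $m\times m$ blocks of order $l$, let $M^{(j)}$ be the Schur complement left after eliminating blocks $1,\dots,j-1$. Put
$$\Delta_j=M^{(j)}_{jj},\qquad C_j=M^{(j)}_{j,j+1}.$$
Each $\Delta_j$ is positive definite, and $\Delta_{j+1}=M^{(j)}_{j+1,j+1}-C_j^\top\Delta_j^{-1}C_j$. If $f$ vanishes on the blocks after $j$ and $Mf$ vanishes on the blocks before $j$, then
$$(Mf)_j=\Delta_jf_j,\qquad (Mf)_{j+1}=C_j^\top f_j,\tag{6}$$
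where the second identity applies for $j<m$.

**Lemma 3.** *For the matrix $M$ in (5), all of $C_1,\dots,C_{m-1}$ are invertible.*

**Proof.** We have $f^\top Mf=\sum_ig_i^\top H_i^{-1}g_i$ with $g=B^\top f$. Fix $f_j,f_{j+1}$, set the later blocks to zero, and minimize over $f_1,\dots,f_{j-1}$. The minimum is the quadratic form of $M^{(j)}$ on blocks $j,j+1$.

Edges $1,\dots,j-1$ span agents $1,\dots,j$. Thus $g_1,\dots,g_j$ are constrained only through their sum $\bar g$, and their least contribution is $\bar g^\top(H_1+\dots+H_j)^{-1}\bar g$.

If $p(j+2)=j+1$, then $\bar g=-f_j$, $g_{j+1}=f_j-f_{j+1}$ and $g_{j+2}=f_{j+1}$. This gives $C_j=-H_{j+1}^{-1}$. Otherwise $\bar g=-f_j-f_{j+1}$, $g_{j+1}=f_j$ and $g_{j+2}=f_{j+1}$. This gives $C_j=(H_1+\dots+H_j)^{-1}$. ∎

## 4. Finite-step DCL with constant gains

### 4.1. Main results

**Theorem 1.** *Let $\mathcal G$ be undirected and connected, let $l\ge2$, and let $H_1,\dots,H_N$ be symmetric positive definite matrices of order $l$. Fix any spanning tree and any gains on the remaining edges.*

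*(a) There are real gains on the tree edges with which algorithm (3) settles in $5(N-1)$ rounds. If 3 divides $l$, there are gains with which it settles in $3(N-1)$ rounds.*

*(b) Every real monic polynomial of degree $(N-1)l$ is the characteristic polynomial of $F-MK$ in (5) for some real tree gains.*

The main ingredient is the following statement about matrices.

**Theorem 2.** *Let $M$ be symmetric positive definite with $m\times m$ blocks of order $l$, and suppose that $C_1,\dots,C_{m-1}$ are invertible. Let $r\ge1$ be an integer such that*
$$l\ge4r-1,\qquad\text{or}\qquad r\mid l\ \text{ and }\ l\ge3r.\tag{7}$$
*For every $F\in\mathbb R^{ml\times ml}$, there is a real block-diagonal $K$, with blocks of order $l$, such that*
$$(F-KM)^q=0,\qquad q=\lfloor ml/r\rfloor.$$

Section 4.2 obtains a versal nilpotent matrix from a chain of singular principal submatrices. Section 4.3 creates such a chain in $M$ by changing bases within each block. The proofs are completed in Section 4.4.

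### 4.2. From singular submatrices to a versal nilpotent matrix

**Lemma 4.** *Let $G(\theta)$ be a smooth family of matrices of order $\nu$ on an open set $\Theta$, and let $q=\lfloor\nu/r\rfloor\ge2$. For $1\le k<q$, let $G_k$ be the leading principal submatrix of order $kr$. Suppose that at some $\theta_0$:*

*(i) $G$ is invertible;*

*(ii) each $G_k$ has nullity $r$, with kernel bases $L_k,R_k$;*

*(iii) for $2\le k<q$, the first $(k-1)r$ rows or the first $(k-1)r$ columns of $G_k$ are independent;*

*(iv) the map $\dot\theta\mapsto(L_k^\top\dot G_kR_k)_{1\le k<q}$ is onto $(\mathbb R^{r\times r})^{q-1}$.*

*Put $s=\nu-(q-1)r$. Then there are a positive diagonal matrix $D$ and a point $\theta_*\in\Theta$ such that*
$$A(\theta,E)=\operatorname{diag}(D,E)\,G(\theta),\qquad E\in\mathbb R^{s\times s},$$
*is versal at $(\theta_*,0)$. The matrix $A_0=A(\theta_*,0)$ has nullity $s$ and satisfies $A_0^q=0$.*

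**Proof.** Near $G_k(\theta_0)$, having nullity $r$ is equivalent to the vanishing of an $r\times r$ Schur complement. At each zero, the differential of this Schur complement is $\dot G_k\mapsto L_k^\top\dot G_kR_k$ for suitable kernel bases. By (iv), these Schur complements together form a submersion at $\theta_0$.

Shrink $\Theta$ so that this property, (i) and (iii) hold throughout. Then
$$\Sigma_k=\{\theta:\ G_j(\theta)\text{ has nullity }r\text{ for all }k\le j<q\}$$
defines nested submanifolds $\Sigma_1\subset\dots\subset\Sigma_q=\Theta$. At every point of $\Sigma_k$, $k<q$,
$$\dot\theta\mapsto L_k^\top\dot G_kR_k\ \text{ maps the tangent space of }\Sigma_{k+1}\text{ onto }\mathbb R^{r\times r}.\tag{8}$$

We prove the following claim for $1\le k<q$.

*There are a positive diagonal $D_k$ and a point $\theta_k\in\Sigma_k$ such that the family $A_k=D_kG_k$ on $\Sigma_{k+1}$ is versal at $\theta_k$ and $A_k(\theta_k)^k=0$.*

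For $k=1$, take $D_1=I$ and $\theta_1=\theta_0$. Then $G_1=0$, and (8) gives versality.

Let $k\ge2$, and put $D_k=\operatorname{diag}(D_{k-1},\eta I_r)$ with $\eta>0$. On $\Sigma_k$, the matrix $G_k$ has rank $(k-1)r$. By (iii), one of the factorizations
$$G_k=\begin{pmatrix}I\\J\end{pmatrix}\begin{pmatrix}G_{k-1}&b\end{pmatrix},\qquad G_k=\begin{pmatrix}G_{k-1}\\c\end{pmatrix}\begin{pmatrix}I&J\end{pmatrix}$$
holds on $\Sigma_k$, with smooth factors of full rank. Accordingly, $A_k=PQ$ with
$$P=\begin{pmatrix}I\\\eta JD_{k-1}^{-1}\end{pmatrix},\ \ Q=D_{k-1}\begin{pmatrix}G_{k-1}&b\end{pmatrix},\qquad\text{or}\qquad P=\begin{pmatrix}A_{k-1}\\\eta c\end{pmatrix},\ \ Q=\begin{pmatrix}I&J\end{pmatrix}.$$
In both cases $P,Q$ have full rank, and $QP=A_{k-1}+\eta Z(\theta)$ with $Z$ smooth and independent of $\eta$.

Apply Lemma 1 on $\Sigma_k$. For small $\eta>0$, there is $\theta_k\in\Sigma_k$ at which $QP$ is versal and similar to $A_{k-1}(\theta_{k-1})$. At that point,
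$$A_k^k=P(QP)^{k-1}Q=0.$$
The matrices $D_k^{-1}L_k,R_k$ are kernel bases of $A_k$. Hence (8) and Lemma 2 show that $A_k$ is versal on $\Sigma_{k+1}$ at $\theta_k$. This proves the claim.

Take $D=D_{q-1}$ and $\theta_*=\theta_{q-1}$. On $\{E=0\}$ we have $A=PQ$, where $P=\binom I0$ and $Q$ is $D$ times the first $(q-1)r$ rows of $G$. These factors have full rank, and $QP=A_{q-1}$. Thus $A_0$ has nullity $s$ and $A_0^q=0$. For the kernel bases $L=\binom0{I_s}$ and $R=G^{-1}L$, we have $L^\top\dot AR=\dot E$. Lemma 2 gives versality. ∎

### 4.3. Choosing bases on the edges

**Lemma 5.** *Under the hypotheses of Theorem 2, consider $G(U,V)=V^\top MU$, where $U,V$ range over invertible block-diagonal matrices. After one fixed simultaneous reordering of rows and columns, this family satisfies (i)–(iv) of Lemma 4 at some point. In that ordering, the last $ml-(q-1)r$ indices belong to block $m$.*

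**Proof.** Condition (i) always holds. For $1\le j\le m$, let $a_j$ be the integer with
$$r\le a_j<2r,\qquad (j-1)l+a_j\equiv0\pmod r.$$
Then $a_1=r$, and (7) gives $a_j\le l-2r$.

*Step 1: the bases.* Let $\Pi$ be the permutation matrix of order $l$ with ones at the positions $(c+r,c)$, indices taken modulo $l$. Write $v_j=V_j[1:r]$. We construct invertible diagonal blocks $U_j,V_j$ satisfying
$$V_j^\top\Delta_jU_j=\Pi\tag{9}$$
and, for $j<m$,
$$v_j^\top C_j\,U_{j+1}[1:a_{j+1}]=0,\qquad v_{j+1}^\top C_j^\top\,U_j[l-2r+1:l-r]=I_r.\tag{10}$$
The first $r$ rows of (9) read
$$v_j^\top\Delta_jU_j=\begin{pmatrix}0&I_r\end{pmatrix}.\tag{11}$$
In particular, $U_j[1:l-r]$ is a basis of $\ker(v_j^\top\Delta_j)$.

Take $U_1=I$ and define $V_1$ by (9). Given $U_j,V_j$, put $w=C_j^\top U_j[l-2r+1:l-r]$, which has rank $r$. The space $\ker(v_j^\top C_j)$ has dimension $l-r\ge a_{j+1}+r$. It therefore contains a subspace of dimension $a_{j+1}$ that meets the range of $\Delta_{j+1}^{-1}w$ only in zero. Let $u$ be a basis matrix of this subspace.

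The columns of $(\Delta_{j+1}u\ \ w)$ are independent, so there is $v\in\mathbb R^{l\times r}$ with
$$v^\top\Delta_{j+1}u=0,\qquad v^\top w=I_r.$$
Extend $u$ to a basis of $\ker(v^\top\Delta_{j+1})$, and append $r$ columns on which $v^\top\Delta_{j+1}$ equals $I_r$. This defines an invertible $U_{j+1}$. Define $V_{j+1}$ by (9). Then (11) gives $v_{j+1}=v$, and (10) holds.

*Step 2: the ordering.* Denote coordinate $c$ of block $j$ by $(j,c)$. Let $\mathcal J_j$ be the list
$$(j,1),\dots,(j,l-r),\ (j+1,1),\dots,(j+1,a_{j+1}),$$
with the second part omitted for $j=m$. A *stage of phase $j$* is an index set whose size is divisible by $r$ and which consists of blocks $1,\dots,j-1$ and an initial segment of $\mathcal J_j$ of length at least $a_j$.

For $j<m$, the sizes in phase $j$ run through the multiples of $r$ from $(j-1)l+a_j$ to $jl-r+a_{j+1}$. Adding the last $r$ indices of block $j$ to the last of these stages gives the first stage of phase $j+1$. Phase $m$ ends at the largest multiple of $r$ not exceeding $ml-r$, which is $(q-1)r$.

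The stages thus form a chain $\mathcal I_1\subset\dots\subset\mathcal I_{q-1}$ with $|\mathcal I_k|=kr$. Order the indices so that each $\mathcal I_k$ is an initial segment. All indices outside $\mathcal I_{q-1}$ belong to block $m$. Conditions (ii)–(iv) depend only on the sets $\mathcal I_k$.

*Step 3: condition (ii).* Fix $j$, and consider the principal submatrix of $G$ on blocks $1,\dots,j-1$ followed by $\mathcal J_j$. Eliminating the first $j-1$ blocks replaces $M$ by $M^{(j)}$.

If $j<m$, put $u=U_{j+1}[1:a_{j+1}]$. By (10) and (11), the columns of $\Delta_j^{-1}C_ju$ lie in the range of $U_j[1:l-r]$. Column operations can therefore replace the basis vectors $\binom0u$ by $\binom{-\Delta_j^{-1}C_ju}{u}$. The matrix on $\mathcal J_j$ becomes
$$\begin{pmatrix}\Pi_{l-r}&0\\V_{j+1}[1:a_{j+1}]^\top C_j^\top U_j[1:l-r]&\Pi_{a_{j+1}}\end{pmatrix},\tag{12}$$
where $\Pi_a$ is the leading principal submatrix of $\Pi$ of order $a$. For $j=m$, only $\Pi_{l-r}$ is present.

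By the second identity in (10), entry $(\alpha,\beta)$ of (12) is zero for $\alpha<\beta+r$ and is one for $\alpha=\beta+r$. In every leading principal submatrix of (12) of order at least $r$, the first $r$ rows and last $r$ columns therefore vanish. Deleting them leaves a unit lower triangular matrix.

All our operations added earlier rows or columns to later ones, so they restrict to each stage $\mathcal I_k$ of phase $j$. We conclude that $G_k$ has nullity $r$, and that:

- its columns are independent once those at the last $r$ positions of the segment are removed;
- $R_k$ can be chosen equal to $I_r$ at these last $r$ positions;
- $L_k$ can be chosen equal to $I_r$ at $(j,1),\dots,(j,r)$ and zero on the rest of the segment.

Extend $L_k,R_k$ by zeros to all $ml$ indices. The matrix $VL_k$ equals $v_j$ on block $j$ and vanishes on later blocks. Also, $(VL_k)^\top M$ vanishes on earlier blocks, because those blocks lie in $\mathcal I_k$ and $U$ is invertible on them. By (6),
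$$(VL_k)^\top M\ \text{ equals }\ v_j^\top\Delta_j\text{ on block }j,\ \text{ and }\ v_j^\top C_j\text{ on block }j+1\text{ if }j<m.\tag{13}$$

*Step 4: condition (iii).* If $\mathcal I_{k-1}$ and $\mathcal I_k$ belong to the same phase, the columns indexed by $\mathcal I_{k-1}$ are independent by Step 3.

Otherwise $\mathcal I_{k-1}$ closes some phase $j$, and $\mathcal I_k$ adds the last $r$ indices of block $j$. A vanishing combination of the rows of $G_k$ indexed by $\mathcal I_{k-1}$ has coefficient vector $L_{k-1}\xi$ for some $\xi\in\mathbb R^r$. By (13) and (11), its value on the new columns is $\xi^\top$. Hence $\xi=0$, and these rows are independent.

*Step 5: condition (iv).* The $k$th component of the map in (iv) is
$$\Lambda_k=(\dot VL_k)^\top MUR_k+(VL_k)^\top M\dot UR_k.$$
It suffices to find, for each $k$, variations that make $\Lambda_k$ arbitrary and leave $\Lambda_1,\dots,\Lambda_{k-1}$ zero. Let $\mathcal I_k$ belong to phase $j$.

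If $\mathcal I_k$ is not the first stage of its phase, vary only the $r$ columns of $U$ indexed by $\mathcal I_k\setminus\mathcal I_{k-1}$, each within its own block. The earlier submatrices do not change. Since $R_k=I_r$ on these indices, the columns of $\Lambda_k$ are the images of these $r$ independent variations under the matrices in (13). Both of those matrices have rank $r$, so $\Lambda_k$ is arbitrary.

If $\mathcal I_k$ is the first stage of phase $j$, vary only $v_j$. Each earlier $L_{k'}$ vanishes on block $j$, so $\Lambda_{k'}=0$. Let $z$ be block $j$ of $UR_k$, which has rank $r$. The matrix $UR_k$ vanishes after block $j$, and $MUR_k$ vanishes before block $j$. By (6), $\Lambda_k=\dot v_j^\top\Delta_jz$, which is arbitrary. ∎

### 4.4. Proofs of the theorems

**Proof of Theorem 2.** Write all matrices in the ordering of Lemma 5. Lemma 4 gives a versal family $\operatorname{diag}(D,E)V^\top MU$ through a matrix $A_0$ with $A_0^q=0$. Apply Lemma 1 to
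$$\operatorname{diag}(D,E)V^\top MU-\eta\,U^{-1}FU.\tag{14}$$
For small $\eta>0$, there are $U,V,E$ for which (14) is similar to $A_0$. Put
$$K=\eta^{-1}U\operatorname{diag}(D,E)V^\top.$$
Since $D$ is diagonal and $E$ acts within block $m$, the matrix $K$ is block diagonal in the original ordering. The matrix (14) equals $\eta\,U^{-1}(KM-F)U$. Hence $(F-KM)^q=0$. ∎

Theorem 2 requires $l\ge3$. For $l=2$ we use topological degree, a tool applied to inverse eigenvalue problems in [12].

**Lemma 6.** *Let $M$ be symmetric positive definite of order $2m$, and let $F$ be any matrix of the same order. As $K$ ranges over block-diagonal matrices with $2\times2$ blocks, $KM-F$ attains every real monic characteristic polynomial of degree $2m$.*

**Proof.** For $\xi=(\alpha_j,\beta_j)_{j\le m}\in\mathbb R^{2m}$, let $K(\xi)$ have the blocks
$$\begin{pmatrix}\alpha_j&\beta_j\\-|\beta_j|&\alpha_j\end{pmatrix}.$$
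Each block is a scaled rotation or is symmetric, so $K(\xi)$ is normal. For $0\le\tau\le1$, put $M_\tau=(1-\tau)I+\tau M$. Let $\chi_\tau(\xi)\in\mathbb R^{2m}$ list the nonleading coefficients of the characteristic polynomial of $K(\xi)M_\tau-\tau F$.

First, $KM_\tau$ is nilpotent only if $K=0$. Indeed, normality gives $\ker K\perp\operatorname{range}K$. If $x\in\operatorname{range}K$ and $KM_\tau x=0$, then $x^\top M_\tau x=0$, so $x=0$. Thus $KM_\tau$ is invertible on the invariant subspace $\operatorname{range}K$.

It follows that the homotopy $\chi_\tau$ is proper. Otherwise there would be a sequence with $\|\xi\|\to\infty$ and bounded eigenvalues. Dividing by $\|\xi\|$ and passing to a subsequence would give a nilpotent $K(\xi)M_\tau$ with $\|\xi\|=1$. Hence $\chi_0$ and $\chi_1$ have the same degree.

The map $(\alpha,\beta)\mapsto\lambda^2-2\alpha\lambda+\alpha^2+\beta|\beta|$ is a homeomorphism onto the real monic quadratics. Up to this change of variables, $\chi_0$ multiplies $m$ monic quadratics. The polynomial $\prod_{j=1}^m(\lambda^2+j)$ has exactly $m!$ preimages under multiplication, and all are regular because the factors are coprime. They differ by permutations of two-dimensional factors, which preserve orientation. The degree is therefore $\pm m!\ne0$, and $\chi_1$ is onto. ∎

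**Proof of Theorem 1.** The transpose of $F-MK$ is $F^\top-K^\top M$, and $K^\top$ is block diagonal. After renaming, we may work with $F-KM$. By Lemma 3, the matrices $C_j$ are invertible.

(a) For $l=2$, Lemma 6 and the Cayley–Hamilton theorem give $2m$ rounds. For the other values, apply Theorem 2:

- if $3\mid l$, take $r=l/3$, so that $q=3m$;
- if $l\in\{4,5\}$, take $r=1$, so that $q\le5m$;
- if $l\ge7$, take $r=\lfloor(l+1)/4\rfloor\ge2$, so that $4r-1\le l\le4r+2\le5r$ and $q\le5m$.

(b) For $l=2$, use Lemma 6. For $l\ge3$, take $r=1$ in the proof of Theorem 2. Then $A_0$ has nullity $s=1$, so it is similar to the companion matrix of $\lambda^{ml}$. Let $\psi$ be real and monic of degree $ml$. The companion matrix of $\eta^{ml}\psi(\lambda/\eta)$ is polynomial in $\eta$ and equals that of $\lambda^{ml}$ at $\eta=0$. By Lemma 1, (14) can be made similar to it for small $\eta>0$. Then $KM-F$ has characteristic polynomial $\psi$. Since $\psi$ is arbitrary, so is the characteristic polynomial of $F-KM$. ∎

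### 4.5. Consequences and comparative analysis

**Corollary 1.** *Let the gains and the settling time $T$ be given by Theorem 1(a).*

*(a) Suppose that the labels change while the Hessians stay fixed, and that agent $i$ adds $H_i^{-1}(b_i^{\rm new}-b_i^{\rm old})$ to its weights at each change. Then all agents hold the new optimum $T$ rounds after the last change, without being notified of it.*

*(b) There are $c,\delta_0>0$, depending on the design, with the following property. If (3) is run with these gains on data whose Hessians satisfy $\max_i\|\tilde H_i-H_i\|\le\delta\le\delta_0$, then $\|x(t+T)\|\le c\delta\|x(t)\|$. All agents converge to the exact optimum for those data.*

**Proof.** The correction in (a) restores (4), and (5) reaches zero in $T$ rounds from every state. For (b), the $T$-round transition matrix of (5) is a smooth function of the Hessians and vanishes at the design values. This gives the inequality. Choose $\delta_0$ with $c\delta_0<1$ and use (4), which holds for all gains. ∎

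**Proposition 1.** *Suppose that algorithm (3) settles in $T$ rounds. Then $T\ge\operatorname{diam}\mathcal G$. If all gains are symmetric matrices, then $\mathcal G$ is complete.*

**Proof.** Let $\mathcal A$ be the iteration matrix of (3). For $t\ge T$, we have $\mathcal A^t=\mathcal P$, where block $(i,j)$ of $\mathcal P$ is $(\sum_kH_k)^{-1}H_j\ne0$. Block $(i,j)$ of $\mathcal A^t$ vanishes when the distance between $i$ and $j$ exceeds $t$. This proves the first claim.

With symmetric gains, conjugation by $\operatorname{diag}(H_i^{1/2})$ makes $\mathcal A$ symmetric. Its powers are eventually constant, so its eigenvalues lie in $\{0,1\}$. Hence $\mathcal A=\mathcal P$, and the diameter is one. ∎

On a non-complete graph, therefore, neither scalar edge weights nor coordinatewise gains can make (3) terminate, and the condition $l\ge2$ is necessary. On a path, Theorem 1(a) is optimal within a factor of 5, or of 3 when $3\mid l$.

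**Remark 1.** The order $m$ in Theorem 2 is necessary for every $M$. Matrices of order $ml$ with vanishing $q$th power form finitely many similarity classes. If $w_k$ counts the Jordan blocks of size at least $k$, such a class has codimension $\sum_{k\le q}w_k^2\ge(ml)^2/q$. The gain $K$ has only $ml^2$ entries. For $q<m$, the matrices $F$ admitting a solution of $(F-KM)^q=0$ therefore form a set of measure zero.

**Remark 2.** The gains depend on the Hessians of all agents. Given the same design information, agents with a round counter or extra memory could instead aggregate and broadcast along the tree; compare [8]. Theorem 1 shows that neither resource is needed for exactness or for an $O(N)$ bound. Its proof uses widely separated scales. It gives no bound on the gains, the transients, the constant $c$ in Corollary 1, or the cost of computing the gains.

## 5. An example

Consider the path $1-2-3$ with $l=2$ and
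$$H_1^{-1}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad H_2=I,\qquad H_3^{-1}=\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$
The matrices $H_1$ and $H_3$ do not commute. Here $F=I$ and $M=\begin{pmatrix}\alpha&-I\\-I&\beta\end{pmatrix}$, with $\alpha=I+H_1^{-1}$ and $\beta=I+H_3^{-1}$. The gains
$$K_1=\frac12\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad K_2=\frac16\begin{pmatrix}2&2\\0&3\end{pmatrix}$$
give
$$I-MK=\frac16\begin{pmatrix}0&3&2&2\\-3&0&0&3\\3&-3&-2&-5\\0&3&2&2\end{pmatrix},\qquad (I-MK)^2=\frac1{12}\begin{pmatrix}-1\\0\\1\\-1\end{pmatrix}\begin{pmatrix}1&0&0&-1\end{pmatrix}.$$
The first and last rows of $I-MK$ coincide, so $(I-MK)^3=0$. The agents reach $W^*$ in three rounds for all labels.

No real gains achieve two rounds. Suppose that $(I-MK)^2=0$. Then $K$ is invertible. With $P=K_1^{-1}-\alpha$ and $Q=K_2^{-1}-\beta$, we have
$$I-MK=\begin{pmatrix}P&I\\I&Q\end{pmatrix}K.$$
This matrix has rank at most two, so $PQ=I$. The upper right block of its square gives $PK_1+K_2Q=0$, that is, $2I+\beta P+Q\alpha=0$. Multiplying on the left by $\beta P$ yields
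$$(I+\beta P)^2=I-\beta\alpha=\begin{pmatrix}-6&-1\\0&-4\end{pmatrix}.$$
A matrix with a simple negative eigenvalue has no real square root. Thus three rounds are optimal here, and the diameter bound of Proposition 1 is not always attained.

## 6. Conclusion

On every fixed undirected connected network, and with at least two hidden neurons, constant gains chosen from the Hessians make the ZGS iteration reach the centralized ridge solution in at most $5(N-1)$ rounds. Finite-time DCL in discrete time can thus be obtained from linear, nonsymmetric couplings between neurons. We leave open whether the factor $N$ can be replaced by the diameter, and whether the gains can be computed efficiently with moderate transients.
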